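# Weak ℓ₁ Pruning Can Enlarge the Dictionary of Kernel LMS: Transient and Steady-State Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FOBOS-KLMS filter admits kernel centres by the coherence criterion and deletes those whose coefficients are set to zero by soft thresholding. We ask whether this pruning makes the dictionary smaller. We consider i.i.d. bounded inputs, a bounded system output in Gaussian noise and a fixed stable step size, and we let the regularization constant $\lambda$ tend to zero. After order $1/\lambda$ steps, the pruned dictionary is with high probability at least as large as the unpruned one. It is strictly larger on average if the input support contains a sufficiently large ball. For scalar inputs, and for finite-alphabet inputs of any dimension, its steady-state size tends to the largest that the coherence criterion allows. For uniform inputs on a long interval, pruning thus adds about 34% to the filter order. Some restriction on the input is necessary: we construct a countable alphabet for which the steady-state size stays below the maximum.

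## I. Introduction

A kernel adaptive filter represents a nonlinear system by an expansion $\sum_{c\in\mathcal D}\alpha(c)\kappa(\cdot,c)$. Its cost per sample is proportional to the size of the dictionary $\mathcal D$. The coherence criterion [2] keeps this size finite by admitting an input only when it is far from all current centres, but it never removes a centre.

Gao, Chen, Richard and Huang [1] therefore combined the kernel least-mean-square (KLMS) algorithm with forward-backward splitting [3]; see also [4]. Their FOBOS-KLMS algorithm soft-thresholds the coefficients and deletes the centres whose coefficients vanish. At $\lambda=0$ it is the unpruned filter, so one might expect a small $\lambda>0$ to give a slightly smaller dictionary.

Existing theory does not decide this. The analyses in [1], [5] keep the model order fixed, and [6] studies the properties of a given dictionary. Size estimates are known for an insertion-only rule [7], and a worst-case bound is known for pruning by matching pursuit [8]. Stochastic proximal steps are known to give less sparsity than their deterministic counterparts [9], but with a fixed list of features they cannot produce a model larger than the full one. We know of no analysis of the dictionary size that results from coherence-based insertion and thresholding together.

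The closest results come from statistical physics. Admission under a correlation cap is random sequential adsorption, as noted in [10]. On a long interval it stops at a fraction $0.7476$ of the densest packing [11]. If particles are also removed by independent clocks of a common small rate, the packing instead becomes as dense as possible [12], [13]. That conclusion holds for every arrival law, by detailed balance, and it is the idea behind this paper. The argument does not apply to the filter. Its deletions depend on the whole coefficient vector, they are all driven by one scalar noise sample, and they need not satisfy detailed balance.

We prove four results as $\lambda\to0$, under assumptions A1–A3 below (bounded i.i.d. inputs, bounded output, Gaussian noise, stable step size).

1. At times of order $1/\lambda$, pruning does not reduce the size, with high probability. It increases the mean size if the input support contains a ball of twice the exclusion radius.
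2. For every scalar input law, the size converges in probability to its maximum when $n\lambda\to\infty$.
3. For every finite alphabet, the long-run fraction of time spent below the maximum is $\lambda^{1+o(1)}$.
4. For a countable alphabet in $\mathbb R^{23}$ and a memoryless system, the size settles below the maximum. The filter therefore does not always behave like the independent-clock model.

The first three results cover both regularizers of [1], and the system may have memory or vary in time. No independence approximation is used.

## II. Behavior Analysis of FOBOS-KLMS with Weak Regularization

### A. Algorithm and data model

Let $\kappa(u,c)=\exp(-\|u-c\|^2/2\xi^2)$, fix a coherence threshold $\mu_0\in(0,1)$, and put $\delta=\xi\sqrt{2\ln(1/\mu_0)}$. Then $\kappa(u,c)\le\mu_0$ if and only if $\|u-c\|\ge\delta$. A *packing* is a set of points at mutual distances at least $\delta$. A point is *free* for a set if it is at distance at least $\delta$ from every element. The algorithm starts from $\mathcal D_0=\emptyset$, and step $n$ has three parts.

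*1) Insertion.* If $u_n$ is free for $\mathcal D_{n-1}$, it is added with coefficient zero. Let $\alpha^+$ be the resulting coefficient vector, and $\kappa_n$ the vector of values $\kappa(u_n,c)$ over the resulting dictionary.

*2) Parameter update.* With $A_n=I-\eta\kappa_n\kappa_n^\top$, set
$$\hat\alpha_n=A_n\alpha^++\eta d_n\kappa_n .\tag{1}$$

*3) Pruning.* Set
$$\alpha_n(c)=\operatorname{sign}(\hat\alpha_n(c))\max\{|\hat\alpha_n(c)|-\lambda\eta w_n(c),0\}\tag{2}$$
and delete $c$ if this is zero. Here $w_n(c)=1$ for the plain $\ell_1$-norm, and $w_n(c)=1/(|\alpha^+(c)|+\epsilon_\alpha)$ with fixed $\epsilon_\alpha>0$ for the adaptive one.

We make the following assumptions.

- **A1.** The output is $d_n=y_n+z_n$, where $|y_n|$ is bounded by a constant. The $z_n$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the whole sequence $(u_k,y_k)$.
- **A2.** Each $u_n$ is independent of $(u_k,y_k)_{k<n}$ and has law $P$, with compact support $\mathcal U\subset\mathbb R^q$.
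- **A3.** $0<\eta<2/B$, where $B$ is the supremum of $\sum_{c\in\mathcal D}\kappa(u,c)^2$ over $u\in\mathcal U$ and packings $\mathcal D\subset\mathcal U$.

Write $M_n=|\mathcal D_n|$. Let $M_\star$ be the largest $k$ such that $k$ independent inputs form a packing with positive probability. Almost surely, every packing made of input samples has at most $M_\star$ points. The unpruned filter run on the same data has dictionary $\mathcal D_n^0$, whose size $M_n^0$ increases to a limit $M_\infty^0$.

*Notation.* Only $\lambda$ varies, and it is always taken small enough. The positive constants $C$ and $\gamma$ may change from line to line and do not depend on $\lambda$ or time. We put
$$\ell=\lceil\ln^2\lambda\rceil,\qquad L=(M_\star+1)\ell .$$
A quantity is *negligible* if it is $O(\lambda^k)$ for every $k$. Let $\mathcal F_n$ be generated by $(u_k,y_k,z_k)_{k\le n}$, and $\mathcal G_n$ by $\mathcal F_n$ and the whole sequence $(u_k,y_k)$. Estimates conditional on $\mathcal F_m$ extend to stopping times by splitting according to their value.

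### B. Deletion probabilities

**Lemma 1.** *There are $\beta\in(0,1)$ and $C_0,C_1>0$ with the following properties.*

*(a) $E[\|\alpha_{n+k}\|^2\mid\mathcal F_n]\le(1-\beta)^k\|\alpha_n\|^2+C_0$. For a fixed packing used as dictionary, $E\|A_nh\|^2\le(1-\beta)\|h\|^2$ for all $h$.*

*(b) Given $\mathcal G_{n-1}$, the expected number of deletions at step $n$ is at most $C_1\lambda$.*

*(c) For each $R$ there are $R',\gamma>0$ such that, if $\|\alpha_{n-1}\|\le R$ and $c\in\mathcal D_{n-1}$,*
$$\Pr(c\text{ is deleted at step }n,\ \|\alpha_n\|\le R'\mid\mathcal G_{n-1})\ge\gamma\lambda .$$

*Proof.* Let $\mathcal D\subset\mathcal U$ be a packing. If $\sum_c h(c)\kappa(\cdot,c)$ vanishes $P$-almost everywhere, it vanishes on $\mathcal U$, and hence on $\mathcal D$. Strict positive definiteness of $\kappa$ then gives $h=0$. By compactness, there is $\rho>0$ with $E(\sum_c h(c)\kappa(u_n,c))^2\ge\rho\|h\|^2$ for all such $\mathcal D$ and $h$.

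With $\hat d=\kappa_n^\top\alpha^+$, expanding (1) gives
$$\|\alpha_n\|^2\le\|\hat\alpha_n\|^2\le\|\alpha_{n-1}\|^2-\tfrac\eta2(2-\eta B)\hat d^{\,2}+Cd_n^2 .$$
We also have
$$I-A_n^2=\eta(2-\eta\|\kappa_n\|^2)\kappa_n\kappa_n^\top .\tag{3}$$
These prove (a) with $\beta=\eta(2-\eta B)\rho/2$, and show that $\|A_n\|\le1$.

Given $\mathcal G_{n-1}$, the centre $c$ is deleted exactly when $z_n$ lies in a known interval of length $2\lambda w_n(c)/\kappa(u_n,c)$. The kernel is bounded below on $\mathcal U^2$ and the weights are bounded above, which proves (b). If $\|\alpha_{n-1}\|\le R$, this interval lies in a fixed bounded set and $w_n(c)$ is bounded below. This proves (c). ∎

Call a time $m$ *regular* if $\|\alpha_m\|\le\lambda^{-M_\star}$. A given time is irregular with probability at most $C_0\lambda^{2M_\star}$. Fix $R^2=8(C_0+1)$. If $m$ is regular and $s\ge m+\ell$, then
$$E[\|\alpha_s\|^2\mid\mathcal F_m]\le C_0+1,\qquad \Pr(\|\alpha_s\|>R\mid\mathcal F_m)\le\tfrac18 .\tag{4}$$

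From some states, one noise sample deletes several centres with probability of order $\lambda$. We next show that, after a typical stretch without deletions, each deletion costs its own factor $\lambda$.

A *block* $(m,m+L]$ is *quiet* if it contains no deletion. Split the block into $M_\star+1$ parts of length $\ell$, and let $\mathcal D_m$ evolve by insertions only. For each part, let $\Phi$ be the product of its $\ell$ matrices $A_s$, computed with the dictionary frozen at the start of that part. The block is *exciting* if $\|\Phi\|^2\le\frac12$ for every part. This event is $\mathcal G_m$-measurable. By Lemma 1(a), $E[\|\Phi\|^2\mid\mathcal F_m]\le M_\star(1-\beta)^\ell$, so it fails with negligible probability given $\mathcal F_m$.

**Lemma 2.** *Fix integers $k,K\ge1$. If $(m,m+L]$ is exciting, then*
$$\Pr(\text{it is quiet and the next }KL\text{ steps contain at least }k\text{ deletions}\mid\mathcal G_m)\le C(\lambda L^2)^k .$$

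*Proof.* Condition on $\mathcal G_m$. Stop at the step where the number of deletions first reaches or exceeds $k$. This number $r$ lies in $[k,k+M_\star]$. A *schedule* lists the times of these deletions and the ranks of the deleted centres. There are at most $(KLM_\star)^r$ schedules with $r$ deletions, and each determines all the dictionaries and vectors $\kappa_s$ involved.

Fix a schedule. Consider the linear recursion that starts from $\alpha_m$, performs insertion and (1), and drops the scheduled coordinates without shrinking. Each step is nonexpansive, while (2) moves a vector by $O(\lambda)$. Hence, if the filter follows the schedule, the $r$ values dropped by the linear recursion are all $O(\lambda L)$.

These values are jointly Gaussian. Let $\Sigma$ be the covariance of the linear state, conditional on the values dropped so far. Put $\nu_0=\eta\sigma^2/2$ and let $0<\nu\le\nu_0$. There are three operations to examine.

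*Update without insertion.* Here $\Sigma'=A_s\Sigma A_s+\eta^2\sigma^2\kappa_s\kappa_s^\top$, and (3) gives
$$\nu I-\Sigma'\preceq A_s(\nu I-\Sigma)A_s .$$
So the bound $\Sigma\succeq\nu I$ is preserved. Moreover, some part of the quiet block has no insertion. At its end, $\Sigma\succeq\nu_0(I-\Phi\Phi^\top)\succeq\frac12\nu_0I$.

*Update with insertion.* Suppose $\Sigma\succeq\nu I$. For a vector $h$, put $b=\kappa_s^\top h$ and $p=A_sh$, and mark the old coordinates by the subscript $o$. Then $h^\top\Sigma'h\ge\nu(\|p_o\|^2+2\eta b^2)$. The new entry of $\kappa_s$ is $1$, so
$$h_o=p_o+\eta b\,\kappa_{s,o},\qquad h_{\rm new}=b-\kappa_{s,o}^\top h_o .$$
Thus $\|h\|^2\le C(\|p_o\|^2+b^2)$, and $\Sigma'\succeq\gamma\nu I$.

*Dropping a coordinate.* If $\Sigma\succeq\nu I$, the dropped value has conditional variance at least $\nu$. The new covariance is a Schur complement, so it is again at least $\nu I$.

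There are at most $M_\star+r$ insertions. Each dropped value therefore has variance at least $\gamma$ given the earlier ones, and the schedule has probability at most $(C\lambda L)^r$. Summing over schedules completes the proof. ∎

For $s>m+L$, step $s$ deletes two or more centres with probability $O(\lambda^2L^4)$ given $\mathcal F_m$. Indeed, Lemma 1(b), used twice, covers the case where the preceding block is not quiet. Lemma 2 covers the case where it is quiet and exciting, and the remaining case is negligible.

Call $(m,n]$ *orderly* if each of its deletion steps removes only one centre and is followed, within $(m,n]$, by $L$ steps without deletion. The last estimate and Lemma 1(b) give
$$\Pr((m,n]\text{ is not orderly}\mid\mathcal F_m)\le C\lambda L+C(n-m)\lambda^2L^4 .\tag{5}$$

**Lemma 3.** *Let $T=\lfloor t_0/\lambda\rfloor$ with fixed $0<t_0\le1/(4C_1)$, and let $P(W),P(W')>0$. Suppose that $m$ is regular and $c\in\mathcal D_m$. Given $\mathcal F_m$, the following has probability at least $\gamma$: the interval $(m,m+T]$ has exactly one deletion step $s$, this step deletes $c$, and $s\le m+T-2$, $u_{s+1}\in W$, $u_{s+2}\in W'$.*

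*Proof.* Fix $s\in(m+\ell,m+T-2]$. By Lemma 1(b) and (4), with probability at least $\frac12$ there is no deletion in $(m,s)$ and $\|\alpha_{s-1}\|\le R$. Step $s$ then deletes $c$ with probability at least $\gamma\lambda$. The remaining requirements have conditional probability at least $\frac34P(W)P(W')$. These events are disjoint for different $s$, and we sum over $s$. ∎

### C. Transient behavior analysis

Let $F(\mathcal D)$ be the $P$-measure of the points that are free for $\mathcal D$. The *room* of a centre inserted at step $s$ is $F(\mathcal D_{s-1})$. We need to show that deletions leave enough room to be replaced quickly, although $P$ is arbitrary.

**Lemma 4.** *Fix $t>0$ and $\epsilon_0\in(0,1]$, and let $0\le n-n_0\le t/\lambda$. Call $m\in[n_0,n]$ fresh if every centre of $\mathcal D_m$ was inserted after $n_0$ with room at least $\epsilon_0$. With probability $1-o(1)$, uniformly in $n_0$ and $n$, we have $M_n\ge M_{m'}$ whenever $m$ is fresh and $m\le m'\le n$.*

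*Proof.* By Fubini's theorem, almost surely $F(\mathcal D\setminus\{c\})>0$ for every packing $\mathcal D$ of input samples and every $c\in\mathcal D$. Thus all rooms are positive, and $F(\mathcal D_s)>0$ at every deletion step $s$.

Fix $\zeta>0$. The expected number of insertions in $(n_0,n]$ is at most $M_\star+C_1t$. Choose $K$, independent of $\lambda$, so that this number exceeds $K$ with probability at most $\zeta$.

Let $c_1,c_2,\dots$ be the centres inserted after $n_0$. Given its insertion time and the preceding history, $c_i$ has law $P$ conditioned on the free set. If its room is at least $\epsilon$, this law is bounded by $P/\epsilon$. By successive conditioning, the joint law of any $k$ of the $c_i$, restricted to the event that their rooms are at least $\epsilon$, is bounded by $\epsilon^{-k}P^{\otimes k}$.

The function $\varphi(\epsilon)=\max_{k\le M_\star}P^{\otimes k}\{0<F<\epsilon\}$ tends to zero with $\epsilon$. Choose $\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_{K+1}>0$ such that
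$$2^K\epsilon_r^{-M_\star}\varphi(\epsilon_{r+1})\le\zeta/(K+1),\qquad 0\le r\le K .$$
Outside an event of probability $\zeta$, the following then holds for every $r\le K$: no packing among $c_1,\dots,c_K$ with all rooms at least $\epsilon_r$ has $0<F<\epsilon_{r+1}$.

Exclude the two exceptional events and start from a fresh time $m$. By induction, after $r$ further insertions all current centres have room at least $\epsilon_r$. Hence $F(\mathcal D_s)\ge\epsilon_{K+1}$ at every deletion step $s\in(m,n]$.

The probability that some deletion step with this property is followed by $L$ inputs that all miss the free set is at most $C_1t(1-\epsilon_{K+1})^L=o(1)$. By (5), the interval $(n_0,n]$ is orderly with probability $1-o(1)$. In that case, each deletion after $m$ is followed by an insertion before the next deletion and by time $n$. The conclusion therefore fails with probability at most $2\zeta+o(1)$, and $\zeta$ is arbitrary. ∎

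**Theorem 1.** *Assume A1–A3 and fix $t>0$.*

*(a) $\sup_{n\le t/\lambda}\Pr(M_n<M_n^0)\to0$ as $\lambda\to0$.*

*(b) If $\mathcal U$ contains a ball of radius $2\delta$, then $\liminf_{\lambda\to0}EM_{\lfloor t/\lambda\rfloor}>EM_\infty^0$.*

*Proof.* (a) Choose $m$ with $\Pr(M_m^0\ne M_\infty^0)\le\zeta$. With probability $1-o(1)$, nothing is deleted up to time $m$. Time $0$ is fresh, so Lemma 4 gives
$$M_n\ge M_{\min(m,n)}=M^0_{\min(m,n)}=M_n^0$$
with probability at least $1-\zeta-o(1)$.

(b) We exhibit a centre whose deletion makes space for two. Scale so that $\delta=1$, and centre the ball at the origin. On the sphere of radius $1.55$, take a maximal set $Z$ with mutual distances at least $1.001$. The radial projection of a point $p\neq0$ on this sphere is within $1.001$ of some $c\in Z$, and therefore
$$\|p-c\|^2\le(1.55-\|p\|)^2+1.001^2\,\|p\|/1.55 .$$
The right side is convex in $\|p\|$, and it is below $0.984$ at $\|p\|=0.95$ and at $\|p\|=1.52$. So every point of norm at most $1.52$ is within $0.992$ of $Z\cup\{0\}$.

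With positive probability, the first $|Z|+1$ inputs lie within $10^{-4}$ of the respective points of $Z\cup\{0\}$. They are then all inserted, and every centre of the unpruned filter except the central one, $c_0$, has norm above $1.52$. Almost surely $F(\mathcal D_m^0)=0$ for large $m$. We may therefore fix $m$ such that this configuration occurs together with $F(\mathcal D^0_m)=0$ with positive probability. Up to an event of probability $o(1)$, we also have $\mathcal D_m=\mathcal D_m^0$ with $m$ regular.

Apply Lemma 3 to $c_0$ with $t_0<t$. Take for $W,W'$ the balls of radius $0.005$ about two opposite points of norm $0.51$. Once $c_0$ is deleted, both prescribed inputs are inserted. By (5) and Lemma 4,
$$\Pr(M_{\lfloor t/\lambda\rfloor}\ge M_\infty^0+1)\ge\gamma-o(1).$$
By (a), $\Pr(M_{\lfloor t/\lambda\rfloor}<M_\infty^0)\to0$. The sizes are bounded, so (b) follows. ∎

### D. Steady-state behavior

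*1) Scalar inputs.* Lemma 1(b) gives $\Pr(\mathcal D_n\ne\mathcal D_n^0)\le C_1n\lambda$, so pruning has no effect while $n\lambda\to0$. On the line, the maximum is reached as soon as $n\lambda\to\infty$.

**Theorem 2.** *Assume A1–A3 and $q=1$. There are $C,\gamma>0$ such that, for all $t>0$,*
$$\limsup_{\lambda\to0}\ \sup_{n\ge t/\lambda}\Pr(M_n<M_\star)\le Ce^{-\gamma t}.$$

*Proof.* There are intervals $W_j=[a_j,b_j]$, $1\le j\le M_\star$, with $P(W_j)>0$ and $a_{j+1}\ge b_j+\delta$. Indeed, in almost every sampled packing, two points at distance exactly $\delta$ are both point masses of $P$. Take such a packing of size $M_\star$ in $\mathcal U$, keep its point masses as degenerate intervals, and put small intervals around its other points. Set $\epsilon_0=\min_jP(W_j)$.

A *stage* is an interval of length $T=\lfloor1/(4C_1\lambda)\rfloor$, and a *round* consists of $2M_\star$ stages. We request one event in each stage. Suppose for now that stages start at regular times and that no step deletes more than one centre.

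The first half of the round moves the centres to the left. Let $G_j$ be the property that at least $j$ centres lie in $(-\infty,b_j]$, and suppose that $G_1,\dots,G_{j-1}$ hold at the start of stage $j$. The interval $(b_j,b_j+\delta)$ contains at most one centre.

- If it contains none, request that the first input lie in $W_j$ and that the stage have no deletion.
- Otherwise, request the event of Lemma 3 for that centre, with $W=W_j$ and $W'=\mathcal U$.

When the requested input in $W_j$ arrives, $(b_j,b_j+\delta)$ contains no centre. If $G_j$ does not already hold, exactly $j-1$ centres lie in $(-\infty,b_j]$, and they are all at most $b_{j-1}$. The input is then free. In both cases $G_1,\dots,G_j$ hold at the end of the stage.

After the first half there are $M_\star$ centres $c_1<\dots<c_{M_\star}$, with $c_j\le b_j$. In the second half, for $j=M_\star,\dots,1$, request the event of Lemma 3 for $c_j$ with $W=W_j$. No insertion occurs while the size is $M_\star$. When $c_j$ is deleted, all of $W_j$ is free, so its replacement has room at least $\epsilon_0$. The round thus ends with $M_\star$ centres, all inserted during the round with room at least $\epsilon_0$.

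Declare a request met automatically if its stage starts at an irregular time, or if an irregular start or multiple deletion has occurred earlier in the round. Given that the earlier requests of its round were met, each request is met with conditional probability at least $\gamma$. A whole round therefore succeeds with conditional probability at least some $\gamma_1>0$.

Place $p=\lfloor2C_1t/M_\star\rfloor$ consecutive rounds just before time $n$. One of them succeeds with probability at least $1-(1-\gamma_1)^p$. Irregular starts and multiple deletions have total probability $o(1)$, by Lemma 1(a) and (5). Without them, a successful round ends at a fresh time with size $M_\star$, and Lemma 4 gives $M_n=M_\star$ up to probability $o(1)$. ∎

*2) Finite-alphabet inputs.* Say that $P$ is of *finite type* if $\mathcal U$ splits into finitely many Borel cells of positive probability, such that whether $\|u-v\|\ge\delta$ depends only on the cells of $u$ and $v$. Every finite alphabet, and hence every quantized bounded input, is of finite type.

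**Theorem 3.** *Assume A1–A3, with $P$ of finite type in any dimension. For all small $\lambda$ and all $N\ge\lambda^{-M_\star}$,*
$$\gamma\lambda\le\frac1N\sum_{n=1}^N\Pr(M_n<M_\star)\le\lambda|\ln\lambda|^C .$$

The proof balances probability flows across cuts, as is done for annealing chains in [14]. The dictionary itself need not be a Markov chain.

*Proof.* Put $p_n=\Pr(M_n<M_\star)$. Lemma 1(a),(c) give $p_n\ge\gamma\lambda(\frac78-p_{n-1})$, which proves the lower bound.

The *type* of a dictionary is its set of occupied cells, and each cell holds at most one centre. A type is *maximal* if no cell can be added. Call the block $((j-1)L,jL]$ *good* if it is quiet, is exciting, and has an input in every cell. Given the past, a block is bad with probability at most $2C_1\lambda L$. A good block ends in a maximal type.

Let $H=\lceil N/L\rceil$. For maximal types $S\ne S'$, define
$$\pi(S)=\frac1H\sum_{j\le H}\Pr(\text{block }j\text{ is good and ends in }S).$$
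Define $Q(S,S')$ in the same way, with the added condition that the next good block ends in $S'$. With $k=|S\setminus S'|\ge1$, we claim that
$$\gamma\lambda^k\pi(S)-C\lambda^{M_\star}\le Q(S,S')\le C(\lambda L^2)^k\pi(S)+\lambda^{M_\star}.\tag{6}$$

*Upper bound in (6).* The $K=M_\star+1$ blocks after block $j$ are all bad with probability at most $\lambda^{M_\star}$. Otherwise, the transition requires $k$ deletions within $KL$ steps.

Let $\mathcal E$ be the event that block $j$ is exciting, visits every cell, and would end in $S$ under insertions only. It is $\mathcal G_{(j-1)L}$-measurable. Block $j$ is good and ends in $S$ exactly when $\mathcal E$ holds and the block is quiet, which has probability at least $\frac12\Pr(\mathcal E)$. Lemma 2, applied on $\mathcal E$, gives the bound.

*Lower bound in (6).* Suppose that block $j$ is good and ends in $S$ at a regular time. By (4), with probability at least $\frac12$ the next $L-k$ steps contain no deletion and end with coefficient norm at most $R$. The type is then still $S$.

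At each of the following $k$ steps, request an input in a cell of $S'$. If a centre remains in a cell of $S\setminus S'$, also request the event of Lemma 1(c) for it. These requests have probability at least $\gamma\lambda^k$. Block $j+1$ is then bad, and it ends in a subset of $S'$ whatever other deletions occur.

With probability at least $\gamma$, the first inputs of block $j+2$ run through the cells of $S'$ and that block is good. It then ends in $S'$. Subtracting the probability of an irregular start proves (6).

*Balance across cuts.* Put
$$f(S)=\lambda^{|S|-M_\star}\pi(S),\qquad g(S,S')=\lambda^{M_\star-|S\cap S'|}.$$
Then $\lambda^k\pi(S)=f(S)g(S,S')$, and $g$ is symmetric and at least $\lambda^{M_\star}$. List the maximal types $S^1,S^2,\dots$ by decreasing $f$, and cut the list after $S^i$.

Along any path, the numbers of crossings of the cut in the two directions differ by at most one. The two total flows $Q$ across it therefore differ by at most $1/H\le L\lambda^{M_\star}$. Sum (6) across the cut and divide by the corresponding sum of $g$. This gives
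$$f(S^i)\le CL^{2M_\star}\big(f(S^{i+1})+1\big).$$
A type of size $M_\star$ has $f\le1$, so the last entry of the list does too. Iterating along the list gives $f\le L^C$. Hence $\pi(S)\le\lambda L^C$ whenever $|S|<M_\star$.

Finally, suppose that $M_n<M_\star$ during block $j+1$. Then block $j$ is bad, or it is good and ends below $M_\star$, or block $j+1$ is not quiet. Averaging these three probabilities, and adding $L/N$ for the first block, proves the theorem. ∎

### E. Examples

*1) Example 1.* Let $P$ be uniform on an interval of length $x\delta$, so that $M_\star=\lceil x\rceil$. Rényi's theorem [11] states that $EM_\infty^0/x\to0.7475\ldots$ as $x\to\infty$. By Theorem 2, the ratio of the pruned to the unpruned mean size tends to about $1.338$, with the limits taken in the order $n\to\infty$, $\lambda\to0$, $x\to\infty$. This holds even when the unknown system is a single kernel function.

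*2) Example 2.* Let $K_q$ be the largest size of a packing in an open ball of radius $\delta$. It grows exponentially with $q$, by the standard greedy bound for spherical codes. Give the centre of the ball mass $1-\zeta$, and spread the rest over such a packing. Then $EM_\infty^0=1+\zeta(K_q-1)$, whereas Theorem 3 gives the limiting size $K_q$.

Weak pruning can therefore multiply the size by a factor arbitrarily close to $K_q$. No finite alphabet gives a larger factor, since the open balls of radius $\delta$ about the final unpruned centres cover the alphabet.

## III. An Input for Which the Dictionary Stays Below the Maximum

On a finite alphabet, unequal deletion rates cannot prevent the growth to $M_\star$. On an infinite one, they can drive the dictionary toward letters so rare that deletions are no longer replaced.

**Theorem 4.** *There are a law $P$ on a countable bounded subset of $\mathbb R^{23}$, a memoryless time-invariant system, and parameters satisfying A1–A3, such that $M_\star=3$, $EM_\infty^0>2.9$ and, for the plain $\ell_1$-norm,*
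$$\sup_{n\ge\lambda^{-3/2}}\Pr(M_n\ne2)\to0\qquad(\lambda\to0).$$

The rest of this section proves the theorem. We first choose $\mu_0$ small, then a parameter $\varepsilon$ small, and finally let $\lambda\to0$.

### A. Construction

Choose $\xi$ so that $\delta=\sqrt2$. Write $\mathbb R^{23}=\mathbb R^4\oplus(\mathbb R^3)^6\oplus\mathbb R$. The first factor has orthonormal basis $e_0,\dots,e_3$, and the six middle factors are indexed by the pairs $r<r'$ of residues modulo $4$.

For $i\ge1$, the component of $v_i$ in the factor $(r,r')$ is
$$\varepsilon2^{-i}(i^2-5,\,-2i,\,1)\ \text{ if }i\equiv r,\qquad \varepsilon2^{-i}(1,\,i,\,i^2)\ \text{ if }i\equiv r',$$
and zero otherwise. Complete $v_i$ to a unit vector with a positive multiple of $e_{i\bmod4}$. Then $v_i=e_{i\bmod 4}+O(\varepsilon)$ uniformly in $i$, and for $i\not\equiv j$,
$$\langle v_i,v_j\rangle=\varepsilon^22^{-i-j}\big((i-j)^2-5\big).$$
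Thus $\|v_i-v_j\|\ge\delta$ exactly when $1\le|i-j|\le2$.

Let $v_\pm=\pm\frac34$ in the last factor. These two points are at distance $1.5>\delta$ from each other and $1.25<\delta$ from every $v_i$. The maximal packings of the alphabet are therefore
$$S_0=\{v_+,v_-\},\qquad S_i=\{v_i,v_{i+1},v_{i+2}\}\quad(i\ge1).$$

Put $\omega_i=2$ if $i\equiv1$, and $\omega_i=1$ otherwise. Set $P(v_\pm)=\varepsilon$, and make $P(v_i)$ proportional to $\omega_i(1-\varepsilon)^i$. Finally, take
$$\eta=\varepsilon,\qquad\sigma=1,\qquad y_n=\sqrt\varepsilon\,\kappa(u_n,e_0).$$
Since $B\le4$, assumptions A1–A3 hold. Also $M_\star=3$ and $EM_\infty^0=3-2\varepsilon$.

### B. Deletion rates

*1) Wiener solutions.* Write the Wiener solution for $S_i$, $i\ge1$, as $\sqrt\varepsilon\,\theta_i$. As $\varepsilon\to0$, $\theta_i$ converges uniformly in $i$ to the least-squares coefficients $\bar\theta_i$ of $\kappa(\cdot,e_0)$ in the model with letters $e_r$ of mass $\omega_r/5$.

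If $i\not\equiv1$, then $\bar\theta_i$ is $1$ at the centre of residue $0$ and zero at the others. If $i\equiv1$, the correlation matrix is $\operatorname{diag}(\omega_r/5)+O(\mu_0)$ and the cross-correlations are $\mu_0(\omega_0+\omega_r)/5+O(\mu_0^2)$. In that case
$$\bar\theta_i(v_i)=\tfrac32\mu_0+O(\mu_0^2),\qquad\bar\theta_i(v_{i+2})=2\mu_0+O(\mu_0^2).\tag{7}$$

*2) Density at zero.* Run (1) on $S_i$ for $\ell$ steps from the Wiener solution, without shrinking. Let $r_i(c)$ be the density at zero of the final coordinate $c$. Put $\Phi_j=A_\ell\cdots A_{j+1}$ and $e_j^o=y_j-\sqrt\varepsilon\,\kappa_j^\top\theta_i$. Given the inputs, the final vector is Gaussian, with mean and covariance
$$\sqrt\varepsilon\,\theta_i+\varepsilon\sum_je_j^o\Phi_j\kappa_j,\qquad\Sigma=\varepsilon^2\sum_j\Phi_j\kappa_j\kappa_j^\top\Phi_j^\top .$$

The terms of the first sum are orthogonal, since $E[e_j^o\kappa_j]=0$ and $\Phi_j$ involves only later inputs. Uniformly in $i$ and small $\varepsilon$, we have $e_j^o=O(\sqrt\varepsilon)$ and $E\|A_jh\|^2\le(1-\gamma\varepsilon)\|h\|^2$, because the limiting correlation matrices are positive definite. The random part of the mean thus has second moment $O(\varepsilon^2)$.

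Telescoping (3) gives
$$\tfrac\varepsilon2(I-\Phi_0\Phi_0^\top)\preceq\Sigma\preceq\tfrac{\varepsilon}{2-3\varepsilon}I .$$
The event $\|\Phi_0\|^2>\varepsilon$ has vanishing probability as $\ell\to\infty$, and the last noise sample always bounds the conditional density by $C/\varepsilon$. Consequently,
$$\lim_{\varepsilon\to0}\limsup_{\ell\to\infty}\ \sup_{i,c}\Big|\sqrt{\pi\varepsilon}\,r_i(c)-e^{-\bar\theta_i(c)^2}\Big|=0 .\tag{8}$$

*3) The first deletion.* Fix a small $\varepsilon$. Suppose that $\mathcal D_m=S_i$ at a regular time $m$, condition on $\mathcal F_m$, and let $\tau$ be the next deletion step. We claim that, uniformly in $i$,
$$\Pr(\tau>m+L/\lambda)=O(1/L),\qquad\Pr(c\text{ is deleted at }\tau)=\frac{r_i(c)}{\sum_{c'}r_i(c')}+o(1).\tag{9}$$

Let $\phi(\alpha,u)$ be the density at zero of coordinate $c$ after one update (1) from $\alpha$ with input $u$. It is bounded and Lipschitz in $\alpha$. On $\{\tau\ge s\}$, step $s$ deletes $c$ with probability $2\lambda\eta\,\phi(\alpha_{s-1},u_s)+O(\lambda^2)$ given $\mathcal G_{s-1}$.

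For $s>m+\ell$, start the unshrunk recursion $x$ from the Wiener solution at time $s-\ell$, using the same data. It is independent of $\mathcal F_{s-\ell}$, and $E\phi(x_{s-1},u_s)=r_i(c)$. On $\{\tau\ge s\}$, the distance $\|\alpha_{s-1}-x_{s-1}\|$ is $O(\lambda\ell)$ plus a term due to the initial conditions. That term has negligible mean, by Lemma 1(a). Moreover, $\Pr(s-\ell<\tau<s)\le C_1\lambda\ell\Pr(\tau>s-\ell)$. Hence
$$\Pr(\tau=s,\ c\text{ is deleted at }s)=2\lambda\eta\big(r_i(c)+O(\lambda\ell)\big)\Pr(\tau>s-\ell)+O(\lambda^3).$$

Sum over $m+\ell<s\le m+L/\lambda$, and put $\Lambda=2\lambda\eta\sum_s\Pr(\tau>s-\ell)$. We obtain
$$\Pr(\tau\le m+L/\lambda,\ c\text{ is deleted at }\tau)=\Lambda\,(r_i(c)+o(1))+o(1).$$
By (8), $r_i(c)$ is bounded below, so $\Lambda=O(1)$. Since $\Lambda\ge\eta L\Pr(\tau>m+L/\lambda)$, the first claim follows. Summing over $c$ and excluding multiple deletions by (5) gives $\Lambda\sum_cr_i(c)=1+o(1)$, which proves the second.

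*4) Drift.* If $v_i$ is deleted from $S_i$, the free letters are $v_i$ and $v_{i+3}$. If $v_{i+2}$ is deleted, they are $v_{i+2}$ and, for $i\ge2$, $v_{i-1}$. The middle letter can only be replaced by itself.

By (8) and (9), a deletion followed by a replacement leads to $S_{i+1}$ or $S_{i-1}$ with probabilities that approach
$$p_i^+=\frac{e^{-\bar\theta_i(v_i)^2}}{Z_i}\,\frac{\omega_{i+3}}{\omega_i+\omega_{i+3}},\qquad p_i^-=\frac{e^{-\bar\theta_i(v_{i+2})^2}}{Z_i}\,\frac{\omega_{i-1}}{\omega_{i-1}+\omega_{i+2}},$$
as $\lambda\to0$ and then $\varepsilon\to0$. Here $Z_i=\sum_ce^{-\bar\theta_i(c)^2}$, and the backward transition is absent at $i=1$. These expressions have period $4$. Over a period, the factors involving $\omega$ and $Z$ cancel, and (7) gives
$$\chi^4:=\prod_{i=1}^4\frac{p_i^+}{p_i^-}=\exp\big(\tfrac74\mu_0^2+O(\mu_0^3)\big)>1$$
for small $\mu_0$.

Define $\Delta_0=1$ and $\Delta_i=\chi\Delta_{i-1}p_i^-/p_i^+$. This sequence is positive and periodic, and $p_i^+\Delta_i-p_i^-\Delta_{i-1}\ge\gamma$. Put $V(S_i)=\sum_{j<i}\Delta_j$. We fix $\varepsilon<0.05$ so small that, for all small $\lambda$, the actual transition probabilities also give $V$ a uniformly positive drift.

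### C. Steady-state behavior

Let $J$ be the first index for which $\mathcal Z=\{v_j:j\ge J\}$ has probability at most $\lambda^{0.9}$. Then $J=O(|\ln\lambda|)$, and $P(v_j)\ge\gamma\lambda^{0.9}$ for $j\le J+3$. Call a dictionary *shallow* if it contains some $v_j$ with $j\le J+1$.

*1) Leaving the shallow dictionaries.* Start from a shallow dictionary at a regular time. After $\lceil\lambda^{-0.95}\rceil$ steps, with probability $1-o(1)$, it has been completed to some $S_i$ and the time is regular.

A *move* consists of waiting for a deletion and then for $\lceil\lambda^{-0.95}\rceil$ further steps. It *fails* unless all of the following hold:

- the deletion is single and occurs within $L/\lambda$ steps;
- the further steps contain an insertion and no deletion;
- the final time is regular.

From a shallow $S_i$, a move fails with probability $O(1/L)$. This follows from (9), (5), Lemma 1(b), the lower bound on $P(v_j)$, and a union bound using the moment estimate in (4).

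Stop at the first failure or on reaching $S_{J+2}$, and assign a failed move the increment zero. Each move increases $V$ by at least $\gamma$ in conditional mean, while $V\le CJ$. The expected number of moves is therefore $O(J)$. A failure, or more than $L$ moves, has probability $O(J/L)=o(1)$. With probability $1-o(1)$, we thus reach a non-shallow dictionary at a regular time within $3L^2/\lambda$ steps.

*2) Reaching $S_0$.* A non-shallow dictionary is either a subset of $S_0$ or has all its free letters in $\mathcal Z$. Consider the second case, at a regular time $m$, and let $m+\ell<s\le m+\lambda^{-0.9}/8$. With probability at least $\frac12$, there is no deletion in $(m,s)$, no input from $\mathcal Z$ in $(m,s]$, and $\|\alpha_{s-1}\|\le R$.

Apply Lemma 1(c) and sum over $s$. With probability at least $\gamma\lambda^{0.1}$, the dictionary loses a centre at a regular time and gains none. At most three repetitions empty it. From any subset of $S_0$, the inputs $v_+,v_-$ produce $S_0$ in two steps with probability at least $\gamma$.

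Altogether, from any regular time, the dictionary visits $S_0$ within $4L^2/\lambda$ steps with conditional probability at least $\gamma\lambda^{0.3}$.

*3) Remaining at $S_0$.* Consider the $\lfloor\lambda^{-3/2}\rfloor$ steps that end at $n$. They contain order $\lambda^{-1/2}/L^2$ consecutive attempts of the above length, whose starting times are all regular with probability $1-o(1)$. Since $\lambda^{0.3}\lambda^{-1/2}/L^2\to\infty$, the dictionary visits $S_0$ with probability $1-o(1)$.

By (5), this interval is orderly with probability $1-o(1)$. Up to a negligible probability, every $L$ consecutive inputs in it include both $v_+$ and $v_-$. After a single deletion from $S_0$, the only free letter is the deleted one, so $S_0$ is restored before the next deletion and by time $n$. Hence $\mathcal D_n=S_0$ with probability $1-o(1)$, uniformly in $n\ge\lambda^{-3/2}$. ∎

## IV. Conclusion

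Deleting a centre from a saturated dictionary frees space for one or more replacements. Under A1–A3, we showed that this effect governs FOBOS-KLMS as $\lambda\to0$, and that it produces the largest admissible dictionary for scalar and finite-alphabet inputs. Whenever the unpruned filter can stop below that size, the steady-state mean size is discontinuous at $\lambda=0$ and jumps upward. The counterexample shows that the steady-state conclusion does not extend to all bounded input laws.

These results are asymptotic. How small $\lambda$ must be depends on the input law, the system, the noise and the filter parameters, and we have not optimized this dependence. They do not conflict with the savings observed in [1] at fixed $\lambda$ with nonstationary Gaussian inputs. The steady state for inputs with a density in dimension $q\ge2$ remains open in general; for these inputs we have proved only Theorem 1.
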